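# Model-Free Verification of Markov Decision Processes in Polynomial Time and Nearly Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximal reachability in a Markov decision process that can only be sampled, given a lower bound $q$ on its positive transition probabilities. Brázdil et al. gave a model-free, probably approximately correct algorithm for this problem. It stores a constant number of values per action, and its number of steps is exponential in the number $n$ of states.

We give an algorithm that stores a constant number of values per *state*. With a successor oracle, it needs $\tilde O(\mathrm{POLY}(m)\,q^{-1}\varepsilon^{-2}\log(1/\delta))$ samples and polynomial time, where $m$ is the number of actions. If only runs from the initial state are available, the cost is additionally polynomial in the time needed to steer the system to a given state. Neither bound involves a horizon, mixing time or bias span. The dependence on $q$, $\varepsilon$ and $\delta$ is optimal up to logarithmic factors, and no algorithm with polynomially many samples can work in space $n^{1-\Omega(1)}$. The results extend to mean-payoff and parity objectives.

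## 1 Introduction

Markov decision processes (MDP) describe systems in which the choices of a controller alternate with random transitions [Put94]. The basic verification problem is *reachability*: determine the largest probability with which the controller can reach a set of target states. Linear programming solves it in polynomial time when the transition probabilities are known. Throughout, $n$ is the number of states and $m$ is the number of actions, i.e. of state-action pairs.

**Limited Information.** Often the system can only be sampled, and we know just a lower bound $q$ on its positive transition probabilities. We then ask for a *probably approximately correct* (PAC) result: an interval of length less than $\varepsilon$ that contains the value with probability at least $1-\delta$. A learned model can have $nm$ entries. *Model-free* algorithms avoid storing it.

The main theorem of Brázdil et al. [BCC+25, Section 6] states that model-free PAC verification is possible for arbitrary MDP. Their variant of delayed Q-learning (DQL) [SLW+06] takes
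$$\mathrm{POLY}\big(m,\;p_{\min}^{-n},\;\varepsilon^{-1},\;\log(1/\delta)\big)$$
steps, where $p_{\min}$ is the smallest transition probability under the uniform strategy. The exponential term is built into the algorithm, which collects more than $p_{\min}^{-2n}$ samples of an action before each attempted update. It does so because local errors accumulate along runs, and runs can be exponentially long.

We show that the length of runs need not enter the cost. With *oracle access*, an algorithm may sample any action of a state it has stored. In this case we obtain a polynomial bound. With *run access*, it can only continue the current run or restart it. The only additional parameter is then the *hitting time* $H$, the largest expected number of steps needed to steer the system to a given state, with restarts allowed.

**Algorithm Outline.** We maintain one upper bound $v(s)$ per state and follow the central path of the linear program for the value. To each action we assign a flow equal to the reciprocal of its slack in the Bellman inequality. On the central path this flow is conserved. Our algorithm looks for a set of states whose inflow and outflow differ, and shifts $v$ on the whole set at once.

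The flows span exponentially many orders of magnitude. One inequality, Lemma 3.4, lets us handle them. It has three consequences:

- Polynomially many samples determine every slack up to a small *relative* error, however small the slack is.
- It suffices to examine the $n$ cuts of a maximum spanning tree of the flow.
- The differences of $v$ along this tree need only logarithmically many significant bits.

End components need no separate treatment. An exponentially small discount removes them, and the cost depends only on its logarithm.

### 1.1 Related Work

Most statistical methods for unbounded properties of MDP store estimates of the transition probabilities [FT14, AKW19, AGKM22, PST24, KMWW26]. The value is stable under small relative changes of these probabilities [Sol03, Cha12]. With oracle access, one can therefore learn a sufficiently precise model from polynomially many samples. That approach uses far fewer samples than ours, but it stores every transition.

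**Model-Free Methods.** Chang and Bansal [CB26] prove that Q-learning converges in the limit for reachability in MDP without non-trivial end components. For discounted and weakly communicating mean-payoff MDP with a generative model, recent work [ZC26, CLZ26] attains near-optimal sample bounds with $\tilde O(m)$ memory. These bounds grow at least linearly with the effective horizon or the bias span, which can be exponential in $n$ even for constant $q$. We know of no earlier model-free algorithm whose number of samples is polynomial in $m$, $1/q$ and $1/\varepsilon$.

**Interior Point Methods.** Path following goes back to Renegar [Ren88], and Ye [Ye05] applied it to MDP. The streaming method of [LSZ+20] keeps only dual variables, as we do, and uses $\tilde O(n^2)$ space for general linear programs. The method of [LNY25] reaches nearly linear space when the condition number is polynomial. Both have exact access to the input.

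We use several known ideas:

- maximum spanning trees as preconditioners, due to Vaidya (see [MOT04] for their use in interior point methods);
- their computation in one pass [FKM+05];
- updates along tree cuts [HJPW23];
- lowering a discount gradually while maintaining a conserved flow, used for Markov chains in [CKP+16].

Our navigation procedure combines learning real-time search [Kor90, KS93] with delayed updates [SLW+06]. The space lower bound is a direct consequence of [EPA99].

### 1.2 Differences to the DQL Theorem

The table omits logarithmic factors.

| | Steps | Stored numbers |
|---|---|---|
| DQL [BCC+25] | $\mathrm{POLY}(m,p_{\min}^{-n},\varepsilon^{-1},\log\frac1\delta)$ | $\Theta(m)$ |
| Theorem 4.7 (oracle access) | $\mathrm{POLY}(m)\,q^{-1}\varepsilon^{-2}\log\frac1\delta$ | $O(n)$ |
| Theorem 5.3 (run access) | $\mathrm{POLY}(m)\,(Hq^{-1}\varepsilon^{-2}+H^3)\log\frac1\delta$ | $O(n)$ |

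The formal definition of limited information in [BCC+25, Section 5.1] provides a successor oracle, but DQL is designed to need only run access. Theorem 5.3 is thus the direct comparison. It implies the DQL guarantee, since $q=p_{\min}$ is admissible and $H\le np_{\min}^{-(n-1)}$. Unlike DQL, our algorithms need no bound on $m$.

The gain can be exponential. Take any MDP and add an initial state that moves to a uniformly random state. Then $H\le2n$, while runs may remain exponentially long.

Our polynomials have high degree, and we always enumerate the reachable states. Like the DQL theorem, our results establish what is possible and are not practical algorithms.

### 1.3 Contributions and Structure

Section 2 fixes notation, and Section 3 establishes the properties of the central path. Our contributions follow in this order.

- Section 4 gives the algorithm for oracle access.
- Section 5 transfers it to run access. It also covers strategy synthesis, as well as mean-payoff and $\omega$-regular objectives, for which [BCC+25] considered a model-free solution unlikely.
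- Section 6 gives the lower bounds.

Section 7 concludes.

## 2 Preliminaries

### 2.1 Markov Systems

An MDP consists of a finite set $S$ of states, a finite set $Act$ of actions, non-empty sets $Av(s)$ of available actions that partition $Act$, and a distribution $\Delta(a,\cdot)$ on $S$ for each action $a$. We write $s_a$ for the state at which $a$ is available.

Fix an initial state $\hat s$ and a target set $T$. We replace the actions of each target state by one self-loop, which never needs to be sampled. We then delete all states that are unreachable from $\hat s$. Put $n=|S|$ and $m=|Act|\ge n$.

### 2.2 Reachability and Discounting

Let $r:S\to[0,1]$ be a reward function, and let $V(s)$ be the maximal expected long-run average reward from $s$. For $r=\mathbf 1_T$, this is the maximal probability of reaching $T$. We use this $r$ unless stated otherwise.

For $\gamma>0$, let $V_\gamma:S\to[0,1]$ be the normalised optimal value for the discount factor $1/(1+\gamma)$. It is the unique solution of
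$$(1+\gamma)V_\gamma(s)=\gamma r(s)+\max_{a\in Av(s)}\sum_u\Delta(a,u)V_\gamma(u).\tag{1}$$
Each of $V$ and $V_\gamma$ is attained, in all states simultaneously, by a memoryless deterministic strategy [Put94]. Appendix A proves the following standard estimate.

**Lemma 2.1.** *If all positive transition probabilities are at least $q$, then $|V_\gamma(s)-V(s)|\le2\gamma nq^{-n}$ for all $s$.*

### 2.3 Probabilistic Learning Algorithms

**Definition 2.2.** An algorithm with *limited information* is given $\hat s$ and a lower bound $q>0$ on all positive transition probabilities. For a state it holds, it can test membership in $T$ and enumerate the available actions. It obtains new states only through *steps*, which are of one of two kinds.

- With *oracle access*, a step draws a fresh sample from $\Delta(a,\cdot)$, where $s_a$ is any state the algorithm holds.
- With *run access*, there is one current state. A step either plays an action there or resets the system to $\hat s$.

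A pair $(l,u)$ is *$\varepsilon$-optimal* if $l\le V(\hat s)\le u$ and $u-l<\varepsilon$. By rounding down, we assume that $q,\varepsilon\le\frac12$ are powers of two and that $\delta\le\frac14$.

A *word* consists of
$$\ell=O\big(\log(m/(q\varepsilon))+\log\log(1/\delta)\big)$$
bits. Rewards are dyadic numbers that fit into a word. An action is stored as a state together with an index. Our space bounds include all working memory. The notation $\tilde O$ hides factors polylogarithmic in $m$, $1/q$ and $1/\varepsilon$, and for run access also in $H$.

## 3 Complete Information – The Central Path

This section involves no sampling. Fix parameters $\gamma>0$ and $t\ge m$, and put $\eta=1/64$.

### 3.1 The Ideas of Path Following

Add a vertex $\bot$ and extend every function $f:S\to\mathbb R$ by $f(\bot)=0$. Each action $a$ gives rise to the following *arcs* $(a,u)$, directed from $s_a$ to $u$:

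- one of rate $c(a,u)=\Delta(a,u)$ for each successor $u\ne s_a$;
- one of rate $c(a,\bot)=\gamma$.

There are at most $nm$ arcs. Define
$$D_af=\sum_uc(a,u)\big(f(s_a)-f(u)\big),\qquad \sigma_a(v)=D_av-\gamma r(s_a).$$
We call $\sigma_a(v)$ the *slack* of $a$. Equation (1) says that $\min_{a\in Av(s)}\sigma_a(V_\gamma)=0$ for all $s$.

A function $v$ is *feasible* if all its slacks are positive. For example, $v\equiv2$ is feasible. On the open convex set of feasible functions, consider the convex *barrier*
$$F(v)=t\sum_sv(s)-\sum_a\ln\sigma_a(v).$$
Let $\psi(z)=z-\ln(1+z)\ge0$. Whenever $v$ and $v+f$ are feasible,
$$F(v+f)-F(v)=\langle\nabla F(v),f\rangle+\sum_a\psi\Big(\frac{D_af}{\sigma_a(v)}\Big),\qquad\langle\nabla F(v),f\rangle=t\sum_sf(s)-\sum_a\frac{D_af}{\sigma_a(v)}.\tag{2}$$

Every feasible $v$ satisfies $v>V_\gamma\ge0$. Indeed, let $s$ minimise $f=v-V_\gamma$ over $S$, and choose $a\in Av(s)$ with $\sigma_a(V_\gamma)=0$. Then $0<\sigma_a(v)=D_af\le\gamma f(s)$.

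It follows that $F$ tends to infinity both at the boundary of its domain and for unbounded $v$. Its sublevel sets are therefore compact, and it has a minimiser $v^c$, the *centre*. Put
$$w_a=1/\sigma_a(v^c),\qquad G(v)=F(v)-F(v^c),\qquad\|f\|=\sum_aw_a|D_af|.$$
Since the gradient vanishes at $v^c$,
$$\sum_aw_aD_af=t\sum_sf(s)\quad\text{for all }f,\qquad\text{and in particular}\qquad\gamma\sum_aw_a=tn.\tag{3}$$
We call a feasible $v$ *near-central* if $G(v)\le4\eta$.

**Lemma 3.1.** *Let $v$ be near-central, and put $z_a=w_aD_a(v-v^c)=w_a\sigma_a(v)-1$. Then*

1. *$|z_a|\le\frac12$ for all $a$, hence $\frac23w_a\le1/\sigma_a(v)\le2w_a$ and $\|v-v^c\|\le m/2$;*
2. *$0<v(s)-V_\gamma(s)\le2m/t$ for all $s$, hence $0<v\le3$;*
3. *$\|v\|\le3tn$.*

*Proof.* By (2) at the centre, $\sum_a\psi(z_a)=G(v)\le\frac1{16}$. The function $\psi$ increases with the distance from $0$ on either side, and $\psi(\pm\frac12)>\frac1{16}$. This gives Item 1.

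By (3) and $\sigma_a(V_\gamma)\ge0$,
$$t\sum_s(v-V_\gamma)(s)=\sum_aw_a\big(\sigma_a(v)-\sigma_a(V_\gamma)\big)\le\sum_a(1+z_a)\le2m.$$
All terms on the left are positive, so Item 2 follows.

Finally, $D_av=\sigma_a(v)+\gamma r(s_a)>0$. Thus (3) gives $\|v\|=t\sum_sv(s)\le3tn$. ∎

The next two lemmas control small changes of $v$ and of the barrier, respectively.

**Lemma 3.2.** *Let $v$ be near-central and $\|f\|\le\frac14$. Then $v+f$ is feasible, $|\langle\nabla F(v),f\rangle|\le\|f\|$, and*
$$F(v+f)\le F(v)+\langle\nabla F(v),f\rangle+4\|f\|^2.$$

*Proof.* The numbers $y_a=D_af/\sigma_a(v)$ satisfy $\sum_a|y_a|\le2\|f\|\le\frac12$. Hence $v+f$ is feasible. The displayed bound follows from (2), because $\psi(y)\le y^2$ for $|y|\le\frac12$.

By (2) and (3), $\langle\nabla F(v),f\rangle=\sum_aw_aD_af\cdot z_a/(1+z_a)$. Each factor $z_a/(1+z_a)$ has absolute value at most $1$. ∎

**Lemma 3.3.** *Let $F'$ be a second barrier on the same states and actions, with parameter $t'$, slacks $\sigma'_a$ and gap function $G'$. Assume that $|t'/t-1|\le\eta/m$, and that*
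$$\sum_a\big|\sigma'_a(v)/\sigma_a(v)-1\big|\le\eta/4$$
*for all $v$ that are near-central for $F$. Then every $v$ with $G(v)\le\eta$ is feasible for $F'$ and satisfies $G'(v)\le3\eta$.*

*Proof.* Every $v$ that is near-central for $F$ is feasible for $F'$. By (3), there is a constant $c_0$ such that for these $v$
$$F'(v)=c_0+G(v)+(t'/t-1)\sum_az_a-\sum_a\ln\frac{\sigma'_a(v)}{\sigma_a(v)}.$$
Each of the last two terms has absolute value at most $\eta/2$. Thus $|F'-c_0-G|\le\eta$ on the near-central set.

Let $v'$ be feasible for $F'$ but outside this set. The segment from $v^c$ to $v'$ contains a point $v''$ with $G(v'')=4\eta$. There, $F'(v'')\ge c_0+3\eta>F'(v^c)$, so convexity gives $F'(v')\ge F'(v'')$.

Consequently $\min F'\ge c_0-\eta$. On the other hand, $G(v)\le\eta$ implies $F'(v)\le c_0+2\eta$. ∎

### 3.2 From Flows to Value Differences

The *central flow* on an arc is $\varphi(a,u)=w_ac(a,u)$. The terms of a sum $D_af$ have both signs and may cancel. Because the central flow is conserved, they cannot cancel for all actions at once.

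**Lemma 3.4.** *For every $f:S\to\mathbb R$ and every action $a$,*
$$\sum_u\varphi(a,u)\big(f(s_a)-f(u)\big)^+\le\|f\|\qquad\text{and}\qquad\sum_u\varphi(a,u)\big(f(u)-f(s_a)\big)^+\le\|f\|.$$

*Proof.* For this proof only, add an arc with flow $t$ from $\bot$ to every state. Equation (3), applied to the indicator function of a state, says that inflow equals outflow at that state. The same then holds at $\bot$. Hence every function $k$ on $S\cup\{\bot\}$ satisfies
$$\sum_{e:\,x\to y}\varphi(e)\big(k(x)-k(y)\big)=0,\tag{4}$$
where the sum ranges over all arcs.

Let $g(x)$ be the sum of $\varphi(e)(f(x)-f(y))$ over the arcs $e:x\to y$ that leave $x$. For $x\in S$, we have $g(x)=\sum_{b\in Av(x)}w_bD_bf$. By (4), $\sum_xg(x)=0$. For any $X\subseteq S\cup\{\bot\}$, either $X$ or its complement avoids $\bot$. Therefore $|\sum_{x\in X}g(x)|\le\|f\|$.

Take $\tau=f(s_a)$, $X=\{x\mid f(x)\ge\tau\}$ and $k=(f-\tau)^+$. Subtracting (4) gives
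$$\sum_{x\in X}g(x)=\sum_{e:\,x\to y}\varphi(e)\Big[\mathbf 1_X(x)\big(f(x)-f(y)\big)-k(x)+k(y)\Big].$$
The bracket equals $(\tau-f(y))^+$ if $x\in X$, and $(f(y)-\tau)^+$ otherwise. All terms are thus non-negative. Keeping only the arcs of $a$ proves the first inequality. The second follows by applying the first to $-f$. ∎

**Corollary 3.5.** *If $v$ is near-central, then every action $a$ satisfies*
$$\sum_uc(a,u)\,|v(s_a)-v(u)|\le12tn\,\sigma_a(v).$$

*Proof.* By Lemma 3.4, the left side is at most $2\|v\|/w_a$. Lemma 3.1 gives $\|v\|\le3tn$ and $1/w_a\le2\sigma_a(v)$. ∎

## 4 Limited Information – Oracle Access

### 4.1 Estimating Flows with Limited Information

All sampling takes place in *reads*. Let $\delta_j=\delta/(4j^2)$. Suppose the $j$-th read of an execution concerns the action $a$ and has accuracy $\kappa\le\frac12$. It draws $N$ successors of $a$, where $N$ is the least power of two with
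$$N\ge3q^{-1}\kappa^{-2}\big\lceil\log_2(2/(q\delta_j))\big\rceil,$$
and returns their empirical distribution $\hat\Delta$. This takes at most $n$ counters, which are discarded before the next read.

**Assumption 1.** Every read satisfies $|\hat\Delta(u)-\Delta(a,u)|\le\kappa\Delta(a,u)$ for all $u$.

**Lemma 4.1.** *Assumption 1 fails with probability less than $\delta/2$.*

*Proof.* Condition on the history before the $j$-th read. By the multiplicative Chernoff bound, a given successor violates the inequality with probability at most $2e^{-Nq\kappa^2/3}\le q\delta_j$. There are at most $1/q$ successors, and $\sum_j\delta_j<\delta/2$. ∎

Under Assumption 1, each read reveals exactly the successors of its action. A graph search from $\hat s$ with reads of accuracy $\frac12$ therefore finds $S$, $n$ and $m$, while storing only the list of states.

Let $M\ge nm$ and $t_0\ge m$ be the least such powers of two. We use the parameters
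$$\alpha=\frac{2^{-8}}M,\quad\beta=\frac{2^{-16}}{M^3},\quad\zeta=\frac{2^{-12}}{M^2},\quad K=2^{12}M,\quad\gamma_*=\frac{\varepsilon q^n}{8M},\quad t_*=\frac{8t_0}\varepsilon.$$

The *current flow* of a feasible $v$ is $\varphi_v(a,u)=c(a,u)/\sigma_a(v)$. A *pass* estimates it by reading each action $a$ in turn, with accuracy $\kappa=\zeta/(32tn)$. Let $\hat c$ be the empirical rates, where $\hat c(a,\bot)=\gamma$ is exact. The pass computes
$$\hat\sigma_a=\sum_u\hat c(a,u)\big(v(s_a)-v(u)\big)-\gamma r(s_a).$$
It then produces the numbers $\hat\varphi(a,u)$ one at a time, by rounding $\hat c(a,u)/\hat\sigma_a$ to $O(\ell)$ significant bits with relative error at most $\kappa$.

The *imbalance* of a set $C\subseteq S$ is
$$I_v(C)=t|C|+\sum_{e\text{ enters }C}\varphi_v(e)-\sum_{e\text{ leaves }C}\varphi_v(e)=\langle\nabla F(v),\mathbf 1_C\rangle.$$
Its estimate $\hat I(C)$ uses $\hat\varphi$ in place of $\varphi_v$. Computing it takes one pass and one accumulator.

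### 4.2 The Cut-Balancing Algorithm

Consider a spanning tree $\mathcal T$ of $S\cup\{\bot\}$ made of arcs, ignoring their directions. For $e\in\mathcal T$, let $C_e\subseteq S$ be the part that is separated from $\bot$ when $e$ is removed. Every $f$ has a unique representation
$$f=\sum_{e\in\mathcal T}x_e(f)\,\mathbf 1_{C_e}.$$
Here $|x_e(f)|$ is the absolute difference of $f$ between the endpoints of $e$. The algorithm stores $v$ only in this form.

The parameters move along the grid $\{2^i(1+k/K)\mid i\in\mathbb Z,\ 0\le k<K\}$, whose consecutive points have ratio at most $1+1/K$. The *schedule* has two stages. First, $t=t_0$ and $\gamma$ descends from $K$ to $\gamma_*$. Then, $\gamma=\gamma_*$ and $t$ ascends to $t_*$.

**Algorithm 1** (cut balancing).

1. Find $S$, $n$ and $m$ by graph search. Set $v(s)\gets r(s)+|Av(s)|/t_0$.
2. For each pair $(\gamma,t)$ of the schedule, perform one *round*:
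   - **(a)** In one pass, give each arc $e$ the weight $\omega_e$, the largest power of two not exceeding $\hat\varphi(e)$. Compute a maximum-weight spanning tree $\mathcal T$ during this pass.
   - **(b)** Express $v$ in $\mathcal T$, rounding each $x_e$ to a nearest multiple of $\beta/\omega_e$.
   - **(c)** For each $e\in\mathcal T$ in turn, compute $\hat I(C_e)$ in a fresh pass. If $|\hat I(C_e)|>\alpha\omega_e$, perform the *shift*
   $$x_e\gets x_e-\operatorname{sign}\big(\hat I(C_e)\big)\,\beta/\omega_e.$$
   - **(d)** If (c) performed a shift, return to (c).
3. Return $(v(\hat s)-\varepsilon/2,\ v(\hat s)+\varepsilon/4)$, rounded outwards to multiples of $\varepsilon/16$.

Step (a) stores only a forest. It inserts each new arc and, if a cycle arises, deletes a lightest arc of that cycle. A spanning tree exists because every state has an arc to $\bot$.

If the algorithm meets an unlisted state or a non-positive $\hat\sigma_a$, it stops with an arbitrary answer. The proofs below show that this does not happen under Assumption 1.

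### 4.3 Proof of Correctness

Lemmas 4.2 to 4.6 suppose that Assumption 1 holds. The symbols $G$, $\varphi$ and $\|\cdot\|$ refer to the parameters of the current round.

**Lemma 4.2.** *If $v$ is near-central, then a pass yields $\hat\sigma_a>0$ for all actions and $|\hat\varphi(e)-\varphi_v(e)|\le\zeta\varphi_v(e)$ for all arcs.*

*Proof.* Let $\xi=12tn\kappa$, so that $12\kappa\le\xi\le\zeta/2$. By Corollary 3.5, $|\hat\sigma_a-\sigma_a(v)|\le\xi\sigma_a(v)$. Hence
$$1-2\xi\le\frac{(1-\kappa)^2}{1+\xi}\le\frac{\hat\varphi(e)}{\varphi_v(e)}\le\frac{(1+\kappa)^2}{1-\xi}\le1+2\xi.\qquad∎$$

**Lemma 4.3.** *Suppose that $v$ is near-central in Step (a). Then every $e\in\mathcal T$ has the following properties.*

1. *The central flows of the arcs entering or leaving $C_e$ sum to at most $4M\omega_e$. In particular, $\|\mathbf 1_{C_e}\|\le4M\omega_e$.*
2. *$\omega_e|x_e(f)|\le4\|f\|$ for every $f$.*

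*Proof.* Lemmas 3.1 and 4.2 give $\varphi(e')/4\le\omega_{e'}\le4\varphi(e')$ for every arc $e'$. Since $\mathcal T$ has maximum weight, each arc $e'$ entering or leaving $C_e$ satisfies $\omega_{e'}\le\omega_e$. There are at most $M$ arcs, which proves Item 1.

Lemma 3.4 gives $\varphi(e)|x_e(f)|\le\|f\|$, which proves Item 2. ∎

**Lemma 4.4.** *Suppose that a round starts with $G(v)\le3\eta$. Then $v$ stays near-central, at most $2^{22}M^4$ shifts occur, and the round ends with $G(v)\le\eta$.*

*Proof.* We treat the rounding, the shifts and the end of the round in turn.

The rounding in Step (b) changes $v$ by a function $f$ with $\|f\|\le4nM\beta\le2^{-14}$, by Lemma 4.3. By Lemma 3.2, it increases $G$ by at most $\|f\|+4\|f\|^2\le\eta$. Thus $v$ remains near-central.

While $v$ is near-central, we have $\varphi_v\le2\varphi$. Lemmas 4.2 and 4.3 then give
$$|\hat I(C_e)-I_v(C_e)|\le8\zeta M\omega_e=\alpha\omega_e/2.\tag{5}$$
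So when a shift occurs, $I_v(C_e)$ has the sign of its estimate and absolute value at least $\alpha\omega_e/2$. The shift changes $v$ by a function $f$ with $\|f\|\le4M\beta\le\frac14$. By Lemma 3.2, it keeps $v$ feasible and decreases $G$ by at least
$$\alpha\beta/2-64M^2\beta^2=\alpha\beta/4=2^{-26}M^{-4}.$$
By induction, $v$ stays near-central. As $G$ is non-negative and at most $2^{-4}$ after rounding, there are at most $2^{22}M^4$ shifts.

In the last execution of Step (c), $v$ does not change. By (5), $|I_v(C_e)|\le2\alpha\omega_e$ for all $e\in\mathcal T$. Convexity, Lemma 4.3 and Lemma 3.1 yield
$$G(v)\le\langle\nabla F(v),v-v^c\rangle=\sum_{e\in\mathcal T}x_e(v-v^c)\,I_v(C_e)\le8\alpha n\|v-v^c\|\le4\alpha nm\le\eta.\qquad∎$$

**Lemma 4.5.** *Every round starts with $G(v)\le3\eta$. At the end, $V(s)\in[v(s)-\varepsilon/2,\ v(s)+\varepsilon/4]$ for all $s$, and the result is $\varepsilon$-optimal.*

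*Proof.* Consider the auxiliary MDP in which every action is a self-loop, with parameters $(\gamma,t)=(K,t_0)$. Its slacks are $\gamma(v(s_a)-r(s_a))$, and the initial $v$ is exactly its centre. We treat its barrier as belonging to a round $0$.

By Lemma 4.4 and induction, it suffices to check the hypotheses of Lemma 3.3 for consecutive rounds. Let $v$ be near-central for the earlier round, so that $0<v\le3$. There are three cases.

- From round $0$ to round $1$, a slack changes by $|\sum_u\Delta(a,u)(v(s_a)-v(u))|\le3=3\gamma/K$.
- When $\gamma$ decreases to $\gamma'$, a slack changes by $(\gamma-\gamma')\,|v(s_a)-r(s_a)|\le3\gamma/K$.
- When $t$ increases to $t'$, the slacks do not change, and $t'/t-1\le1/K\le\eta/m$.

In the first two cases $t'=t=t_0$. By Lemma 3.1 and (3),
$$\sum_a\Big|\frac{\sigma'_a(v)}{\sigma_a(v)}-1\Big|\le\frac{3\gamma}K\sum_a2w_a=\frac{6t_0n}K\le\frac{12M}K\le\frac\eta4.$$
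This proves the first claim.

After the last round, Lemma 3.1 gives $0<v-V_{\gamma_*}\le2m/t_*\le\varepsilon/4$. Lemma 2.1 gives $|V_{\gamma_*}-V|\le\varepsilon/4$. The returned interval therefore contains $V(\hat s)$, and its length is at most $7\varepsilon/8$. ∎

**Lemma 4.6.** *Algorithm 1 can be implemented with $O(n)$ stored states and $O(n)$ words, using $\mathrm{POLY}(n,\ell)$ operations per sample or read.*

*Proof.* We first bound the range of the flows. By (3) and $0<v^c\le3$,
$$\frac1{3(1+K)}\le w_a\le\frac{t_*n}{\gamma_*}.$$
All rates lie in $[\gamma_*,K]$, and $\log(1/\gamma_*)=O(n\ell)$. So each $\omega_e$ equals $2^i$ with $|i|=O(n\ell)$, and we store only $i$.

After Step (b), each coordinate has the form $x_e=k_e\beta/\omega_e$ with an integer $k_e$. Lemmas 4.3 and 3.1 give
$$|k_e|\le4\|v\|/\beta\le12t_*n/\beta.$$
Thus a tree with its weights and coordinates occupies $O(n)$ words. At most two trees exist at any time. The initial $v$, the counters of a read and the read index $j$ also fit into $O(n)$ words.

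A value $v(s)$ is computed when needed, by summing along the tree path to $\bot$. These values, the slack $\hat\sigma_a$ and the partial sums of $\hat I(C)$ are dyadic numbers with $O(n\ell)$ bits before and after the binary point. Each occupies $O(n)$ words, and only constantly many are held at once. We compute them exactly by schoolbook arithmetic, and obtain $\hat\varphi$ by long division. This takes linear space and polynomial time. ∎

We can now state the first main result.

**Theorem 4.7.** *Given limited information with oracle access to an arbitrary MDP, the following holds with probability at least $1-\delta$. Algorithm 1 returns an $\varepsilon$-optimal pair after*
$$\tilde O\big((nm)^{13}\,q^{-1}\varepsilon^{-2}\log(1/\delta)\big)$$
*steps. It stores $O(n)$ states and $O(n)$ words, and its running time is polynomial in $m$, $1/q$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* By Lemma 4.1, we may suppose that Assumption 1 holds. Lemmas 4.5 and 4.6 give correctness and the space bound, so it remains to count samples.

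By Lemma 4.4, a round has $O(nM^4)$ passes and hence $O(M^5)$ reads. There are $O(K\log(K/\gamma_*))=\tilde O(M^2)$ rounds, which gives $\tilde O(M^7)$ reads in total. A read in a round with parameter $t$ draws
$$\tilde O\big(M^4n^2t^2q^{-1}\log(1/\delta)\big)$$
samples.

In the first stage $nt\le2M$, so this stage costs $\tilde O(M^{13}q^{-1}\log(1/\delta))$. In the second stage, the values $n^2t^2$ sum to $O(Kn^2t_*^2)=O(M^3\varepsilon^{-2})$, so this stage costs $\tilde O(M^{12}q^{-1}\varepsilon^{-2}\log(1/\delta))$. The initial graph search costs less than either stage. ∎

## 5 Limited Information – Run Access

Algorithm 1 interacts with the system only through reads. With run access, a read of $a$ requires us to return to the non-target state $g=s_a$ many times. Storing a strategy for every $g$ would take $n^2$ words. We therefore learn the way to $g$ afresh in each read.

### 5.1 The Navigation Algorithm

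The *moves* of a state are the reset and, unless the state is a target, its available actions. Let $H_g(s)$ be the minimal expected number of moves needed to reach $g$ from $s$. The *hitting time* of the MDP is
$$H=\max\big(\{1\}\cup\{H_g(\hat s)\mid g\in S\setminus T\}\big).$$
The algorithm does not know $H$. Following a shortest path and resetting after any deviation shows that $H\le np^{-(n-1)}$, where $p$ is the smallest positive transition probability. A reset also shows that $H_g(s)\le H+1$ for all $s$.

For each $s\ne g$, the optimality equation provides a move $a^*(s)$ whose successor $s'$ satisfies
$$\mathbb E[H_g(s')]=H_g(s)-1.\tag{6}$$

**Algorithm 2** (collect $N$ samples of $a$, with failure probability $\delta'\le\frac12$).

The algorithm proceeds in *phases* with $\Lambda=2,4,8,\dots$ and $B=\Lambda^2\lceil\log_2(\Lambda/\delta')\rceil$. A phase starts with a reset and an empty table. When a state $s$ is first met, it gets a *level* $h(s)=0$, an accumulator $d(s)=0$, and a pointer to its first move. At the current state $s$, the algorithm acts as follows.

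1. If $s=g$, play $a$, count the successor, and reset. Stop once $N$ successors have been counted in total.
2. Otherwise, perform a *navigation step*:
   - **(a)** Play the move under the pointer and observe the successor $s'$. Add $1+h(s')-h(s)$ to $d(s)$.
   - **(b)** If $d(s)>B$, set $d(s)\gets0$ and advance the pointer cyclically. If this returns the pointer to the first move, increment $h(s)$.
   - **(c)** If $h(s)=\Lambda$, start the next phase.

Informally, $h$ underestimates $3H_g$, and a move is abandoned once it has failed to decrease $h$ on average. We call the navigation steps with a fixed state, level and pointer within one phase a *trial*.

### 5.2 Proof of Correctness

**Lemma 5.1.** *A phase has $O(N\Lambda+m\Lambda B)$ steps on every execution.*

*Proof.* Consider any finite prefix of the phase. Let $k$ be its number of navigation steps, and let $\Sigma$ be the sum of all numbers added to accumulators.

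There are at most $(m+n)\Lambda\le2m\Lambda$ trials. Each contributes at most $B+\Lambda\le2B$, so $\Sigma\le4m\Lambda B$.

The navigation steps form at most $N+1$ uninterrupted walks. Let $s_0,\dots,s_j$ be such a walk, and let $h_i$ be the levels before the step from $s_i$. The walk contributes
$$j+h_{j-1}(s_j)-h_0(s_0)-\sum_{i=1}^{j-1}\big(h_i(s_i)-h_{i-1}(s_i)\big)$$
to $\Sigma$. The last sum is at most the number of level increments during the walk, and the phase has at most $n\Lambda$ increments. Hence $\Sigma\ge k-(N+1)\Lambda-n\Lambda$.

Together, the two estimates bound $k$. The phase has at most $2N+1$ other steps. ∎

**Lemma 5.2.** *Given any history before it, a phase with $\Lambda>\max\{n,3(H+1)\}$ is the last one with probability at least $1-\delta'$.*

*Proof.* It suffices to show that the invariant $h\le3H_g$ holds throughout the phase with this probability. It holds initially, and $h(g)$ never changes. If it first fails at a state $s$, then the accumulator has exceeded $B$ in the trial with state $s$, level $\lfloor3H_g(s)\rfloor$ and move $a^*(s)$.

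Consider a number $X$ added in this trial while the invariant holds. By (6),
$$\mathbb E[X\mid\text{history}]\le1+3\big(H_g(s)-1\big)-\lfloor3H_g(s)\rfloor\le-1.$$
Given the history, $X$ ranges over an interval of length at most $\Lambda$. Hoeffding's lemma gives
$$\mathbb E\big[e^{X/\Lambda^2}\mid\text{history}\big]\le e^{-1/\Lambda^2+1/(8\Lambda^2)}\le1.$$

Let $Y$ be the running sum of these numbers, stopped when the invariant fails or the phase ends. Then $e^{Y/\Lambda^2}$ is a non-negative supermartingale starting at $1$. By the maximal inequality, $Y$ ever exceeds $B$ with probability at most $e^{-B/\Lambda^2}\le\delta'/\Lambda$. A union bound over the fewer than $\Lambda$ states concludes the proof. ∎

**Theorem 5.3.** *Given limited information with run access to an arbitrary MDP, implement the $j$-th read of Algorithm 1 by Algorithm 2 with $\delta'=\delta_j$. With probability at least $1-\delta$, the resulting algorithm returns an $\varepsilon$-optimal pair after*
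$$\tilde O\Big((nm)^{14}\,\big(Hq^{-1}\varepsilon^{-2}+H^3\big)\log(1/\delta)\Big)$$
*steps. It stores $O(n)$ states and $O(n)$ numbers of $O(\ell+\log H)$ bits, and its running time is polynomial in the step bound.*

*Proof.* By Lemmas 5.1 and 5.2, every call of Algorithm 2 terminates almost surely. Given the preceding history, each counted successor has distribution $\Delta(a,\cdot)$. Lemma 4.1 therefore still applies.

With probability at least $1-\sum_j\delta_j>1-\delta/2$, every call ends with $\Lambda=O(H+n)$. Summing Lemma 5.1 over the phases, the $j$-th read then takes
$$O\big((H+n)N+m(H+n)^3\log((H+n)/\delta_j)\big)$$
steps. Under Assumption 1 there are $\tilde O(M^7)$ reads, and Theorem 4.7 bounds the sum of their sample sizes $N$. Since $H+n\le2nH$, the step bound follows.

The table of Algorithm 2 has at most $n$ rows. Its pointers are at most $m+1$. Its levels and accumulators are bounded in absolute value by $\Lambda$ times the number of steps. Each entry thus has $O(\ell+\log H)$ bits. ∎

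The same methods apply to other objectives and to strategy synthesis. In the first two items below we take $T=\emptyset$, and the algorithm can query the reward or priority of a state it holds.

**Corollary 5.4.** *Up to the degree of the polynomial in $nm$, Theorems 4.7 and 5.3 also hold for*

1. *the maximal mean payoff with state rewards in $[0,1]$;*
2. *the maximal probability of a parity condition;*
3. *computing a memoryless deterministic strategy that is $\varepsilon$-optimal in every state, for reachability or mean payoff.*

*Proof.* Item 1 is immediate, since all proofs allow an arbitrary $r$.

For Item 2, suppose that a run wins if the least priority seen infinitely often is even. For each even priority $k$ that occurs, we compute the maximal end components among the states of priority at least $k$ by the standard refinement [BK08, Section 10.6].

Start with one block containing these states. Call an action *internal* if all its successors lie in the block of its state. Repeatedly delete the states without an internal action, and split the blocks into strongly connected components with respect to internal actions. This stabilises after at most $2n$ repetitions.

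Only the old and the new partition are stored. One read decides whether an action is internal. The component of a state is the intersection of its forward and backward reachable sets, each of which is found by reading all actions at most $n$ times.

Mark the final blocks that contain priority $k$. The parity value equals the maximal probability of reaching a state marked for some $k$ [BK08, Section 10.6], which Algorithm 1 computes.

For Item 3, fix the actions one state at a time. For each candidate action of the current state, run Algorithm 1 on the restricted MDP, keeping the state list $S$ and using precision $\varepsilon'=\varepsilon/(4M^2)$. Keep the candidate with the largest $\sum_sv(s)$.

By Lemma 4.5, this sum is within $n\varepsilon'$ of the sum of the true values. Some candidate preserves all values, so each choice lowers their sum by at most $2n\varepsilon'$. Restrictions never increase a value. The final strategy therefore loses at most $2n^2\varepsilon'<\varepsilon$ in each state. All runs share the read index $j$, so the bounds on the failure probability are unchanged. ∎

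Item 2 covers every $\omega$-regular property given by a deterministic parity automaton. The parameters $n$, $m$ and $H$ then refer to the product with the automaton.

## 6 Lower Bounds

A standard two-point argument shows that the factor $q^{-1}\varepsilon^{-2}\log(1/\delta)$ is necessary, and that run access costs a further factor $H$.

**Proposition 6.1.** *Let $q\le\frac18$, $\varepsilon\le\frac14$, $\delta<\frac14$ and $d\ge0$. There are two MDP with $d+4$ actions and $H\le2q^{-d}$ such that the following holds. If an algorithm with run access returns an $\varepsilon$-optimal pair within $k$ steps with probability at least $1-\delta$ on both, then*
$$k\ge\frac{\ln(1/(4\delta))}{64\,q^{d+1}\varepsilon^2}\ge\frac{H\ln(1/(4\delta))}{128\,q\,\varepsilon^2}.$$
*For $d=0$, this also holds with oracle access.*

*Proof.* The states are $\hat s=s_0,\dots,s_d$, a target and a sink. For $i<d$, the action of $s_i$ leads to $s_{i+1}$ with probability $q$, and otherwise to $s_0$. The action of $s_d$ leads to the target with probability $2q(1\pm2\varepsilon)$, to the sink with probability $2q(1\mp2\varepsilon)$, and otherwise to $s_0$. A second action of $s_0$ leads to the sink.

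The two values are $\frac12\pm\varepsilon$, so an $\varepsilon$-optimal pair identifies the sign. Moreover, $H\le\max\{1,\sum_{i=1}^dq^{-i}\}\le2q^{-d}$.

The two distributions at $s_d$ have relative entropy $8q\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le64q\varepsilon^2$. Each sample at $s_d$ is preceded by $d$ consecutive forward transitions. So $k$ steps contain at most $kq^d$ such samples in expectation. For $d=0$, this count is also valid with oracle access.

The chain rule and the Bretagnolle–Huber inequality [LS20, Theorem 14.2] now give $2\delta\ge\frac12\exp(-64kq^{d+1}\varepsilon^2)$. ∎

For the space bound we use *node-named jumping automata* (NNJAG). Such an automaton is non-uniform and has pebbles that start on a vertex $s$ of a directed graph with $n$ vertices. Its moves depend on its control state and on the names of the pebbled vertices. A move either walks a pebble along a numbered outgoing edge or places it on another pebble. Its space is $\log n$ per pebble plus the logarithm of the number of control states.

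Edmonds, Poon and Achlioptas [EPA99] prove the following for every $c>0$. A probabilistic NNJAG that decides directed $s$–$t$ connectivity with bounded error in space $Z=O(n^{1-c})$ needs time $2^{\Omega(\log^2(n/Z))}$.

**Proposition 6.2.** *Let $c>0$ and $q=\varepsilon=\frac12$. No algorithm with oracle access achieves the following on every MDP with probability at least $\frac34$: it returns an $\varepsilon$-optimal pair within $\mathrm{POLY}(m)$ steps, while storing $O(n^{1-c})$ states and bits.*

*Proof.* Turn a directed graph into a deterministic MDP with $n$ actions per state. Action $i$ follows the $i$-th outgoing edge if it exists, and is a self-loop otherwise. Take $\hat s=s$ and $T=\{t\}$. An $\varepsilon$-optimal pair then decides connectivity.

Suppose the algorithm exists, and cut it off at its step and space bounds. Simulate each stored state by a pebble. Keep the other memory, the assignment of pebbles and a step counter in the control state. An oracle call becomes one jump and one walk.

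Fixing the random choices for each value of the step counter gives a distribution over deterministic NNJAG. These use polynomial time and space $O(n^{1-c}\log n+\log n)$, which contradicts [EPA99]. ∎

## 7 Conclusion and Future Work

Model-free PAC verification of arbitrary MDP is possible with a constant number of words per state. It takes polynomial time with a successor oracle. With runs from the initial state, it takes time polynomial also in the hitting time. Under polynomially many samples, the exponent of $n$ in the space bound cannot be lowered.

We have not optimised the polynomial in $nm$. It remains open whether nearly linear space is compatible with the sample complexity of model-based methods. We also do not know the best additive dependence on $H$ in Theorem 5.3.

## A Auxiliary Statements

### From Discounted to Undiscounted Values

*Proof of Lemma 2.1.* It suffices to prove the bound for each memoryless deterministic strategy. Let $P$ be its transition matrix and $g$ its vector of mean payoffs, so that $Pg=g$.

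Choose one state in each bottom strongly connected component. Let $\tau\ge0$ be the first time a chosen state is visited. From any state, this happens within $n$ steps with probability at least $q^n$. Hence $\mathbb E_s[\tau]\le nq^{-n}$, and
$$y(s)=\mathbb E_s\Big[\sum_{i<\tau}(r-g)(s_i)\Big]$$
satisfies $|y|\le nq^{-n}$.

We have $(I-P)y=r-g$. At states that were not chosen, this follows by conditioning on the first step. At a chosen state, it holds because the expected sum of $r-g$ over a return cycle is zero.

The discounted value of the strategy is $Rr$, where $R=\gamma((1+\gamma)I-P)^{-1}$ is a stochastic matrix. Since $Rg=g$ and $R(I-P)=\gamma(I-R)$,
$$Rr-g=\gamma(y-Ry).$$
Every entry of this vector has absolute value at most $2\gamma nq^{-n}$. ∎
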